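# The Price of Additive Boosts: Tight Bounds for Impact-Fair Ranking with FairCo

Claude

*Autonomous unpublished manuscript*

## Abstract

A ranking platform is fair in impact if every group of items receives clicks in proportion to its merit. The FairCo controller of Morik, Singh, Hong and Joachims pursues this goal by adding a boost to each group's relevance scores. We determine how many clicks this design can lose against the best fair policy, for i.i.d. users in the position-based click model. Our utility results assume that conditional relevances are known exactly.

For independent, tie-free relevances and vanishing controller gain, we find the exact worst-case fraction of clicks that FairCo retains under every examination curve with a cut-off. With $k$ equal slots, it is the constant of the static-price $k$-unit prophet inequality. For the full DCG curve on $n$ items, it is $(1+o(1))/\sqrt{\log_2 n}$. For arbitrary relevances, no fair rule that chooses additive boosts before seeing the user has a better worst case than ranking at random.

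The loss is avoidable. Under a mild nondegeneracy condition, FairCo has expected impact disparity $O(1/\tau)$ against the merits it uses, and running it on logarithmic scores brings its clicks arbitrarily close to the fair optimum.

## 1 Introduction

We study dynamic learning-to-rank under the requirement that the clicks of each group of items, accumulated over time, be proportional to its average relevance. Morik et al. [12] proposed FairCo for this task. It sorts items by relevance plus a correction proportional to their group's deficit. The deficit can be measured in exposure, giving FairCo(Exp), or in clicks, giving FairCo(Imp).

That work leaves two questions open. First, its convergence theorem covers only FairCo(Exp), with frozen merits and a feasibility condition, and the extension to other criteria is conjectured. Second, it observes a small loss of ranking quality in experiments but proves no bound on this loss. Some loss is the price of fairness itself. We ask how much more is caused by the controller.

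In this paper, we answer both questions for FairCo(Imp), with i.i.d. users and position-based clicks. The fairness guarantee does extend. Under a nondegeneracy condition, the expected disparity against the controller's merits is $O(1/\tau)$, even while these merits are being estimated (Theorem 1).

Our main results concern utility, and they grant the controller exact relevances. On a tie-free instance, we define the *efficiency* of FairCo(Imp) as the fraction of the optimal fair click rate that it earns in the long run as its gain tends to zero.

- **Independent relevances.** We give an exact formula for the worst-case efficiency under every examination curve with a cut-off (Theorem 3). It equals $1/2$ for one slot and about $0.585$ for two equal slots. For the uncut DCG curve used in [12], the worst case is $(1+o(1))/\sqrt{\log_2 n}$ (Theorem 5).
- **Arbitrary relevances.** There are instances where a fair policy gives every item almost all the clicks it would get at rank one, while every fair additive controller does essentially no better than a random ranking (Theorem 6). This covers every gain and every rule for updating the boosts between users. Even with $m\ge3$ groups of equal merit and one slot, FairCo's efficiency can approach $1/(m-1)$ (Theorem 7).
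- **Closing the gap.** On every nondegenerate instance, the same controller applied to smoothed log-relevance is fair, and with small parameters it is arbitrarily close to optimal (Theorem 8).

## 2 Motivation

Consider a news site with one slot and two articles, $A$ and $B$. Ninety percent of its users are casual readers, who click these articles with probabilities $0.3$ and $0$. The others are avid readers, who click with probabilities $1$ and $0.4$. The merits are therefore $0.37$ and $0.04$. Impact fairness asks that both articles have the same *impact rate*, meaning clicks per user divided by merit.

Showing a random article is fair, with rate $1/2$. A better fair policy shows $B$ to a fraction $37/47$ of the avid readers and shows $A$ to everyone else. Its rate is $37/47\approx0.79$.

Now run FairCo(Imp) with exact relevances and merits, and with the gain $\lambda=0.01$ used in [12]. Article $B$ can be clicked only when its relative boost is at least $0.6$, and a click lowers that boost by $0.25$. The boost rises only while it is at most $0.6$. So the boost is bounded, and once it exceeds $0.3$ it stays above $0.3$. From then on, every casual reader is shown an article of zero relevance.

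A bounded boost means that the two rates become equal. The fraction $z$ of avid readers who see $B$ thus satisfies $z=0.1(1-z)/0.37$, and the common rate is $10/47\approx0.21$.

FairCo is fair here, but it earns less than half the clicks of a coin flip. An additive boost promotes an item even to users who will never click it. Part of the disparity is then removed by destroying the clicks of other items. The rest of the paper measures this effect.

## 3 Related Work

Merit-based fairness of exposure and impact is due to Singh and Joachims [15], and amortized fairness to Biega et al. [1]. Saito and Joachims [13] use the uniformly random ranking as a baseline for impact.

The closest work on controllers is by Brantley et al. [2]. They derive proportional control as a special case of a Lagrangian method with context-dependent constraint weights. Taking these weights to be relevances gives a multiplicative correction, so the form of our repair is implicit in their framework. Its analysis is the exponential-weights argument from online allocation [4, 11]. To our knowledge, no convergence rate or worst-case utility bound was known for the additive controller FairCo(Imp).

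Singh, Kash and Ohannessian [16] show that fixed scoring functions can miss optimal utility–fairness trade-offs when the candidate set varies by query. In our setting sorting suffices, and the obstruction is the additive form of the score.

Our guarantee for independent relevances adapts the threshold argument of Samuel-Cahn [14] and its $k$-unit version by Chawla, Devanur and Lykouris [3]. The reduction to one threshold per group resembles the type-coverage view of Jiang, Ma and Zhang [10]. Recent prophet inequalities with fairness objectives [5, 8] bound the loss from seeing values one at a time. FairCo sees all of a user's relevances at once, so its loss has a different cause.

The convergence proofs use Hajek's drift method [7] and a Collatz–Wielandt comparison for monotone maps [6].

## 4 Impact Fairness in Dynamic Ranking

There are $n$ items, partitioned into $m\ge2$ groups, and $G(d)$ is the group of item $d$. Users $(x_t,r_t)$ arrive i.i.d., with visible features $x_t$ and hidden ratings $r_t\in[0,1]^n$. The *relevance* of $d$ is the random variable $R_d=\mathbb E[r(d)\mid x]$.

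Given the user, the ranking and the past, the item at rank $j$ is examined with probability $p_j$. We assume $1\ge p_1\ge\dots\ge p_n\ge0$ and $p_1>p_n$. The feedback $c_t(d)$ is $r_t(d)$ if $d$ is examined and zero otherwise. We put
$$p_j=0\ \ (j>n),\qquad P_x=\sum_{j\le x}p_j,\qquad P=P_n .$$
The *DCG curve* is $p_j=1/\log_2(j+1)$. Under this curve, expected clicks equal expected DCG [9].

### 4.1 Evaluating Fair Policies

The total merit of a group is $W_G=\sum_{d\in G}\mathbb ER_d>0$, and $W=\sum_GW_G$. A policy $\pi$ maps features to random rankings. Its impact rate for $G$ is
$$f_G(\pi)=\frac1{W_G}\,\mathbb E\sum_{d\in G}R_d\,p_{\operatorname{rank}(d)} .$$
This is a relevance-weighted average of the examination probabilities of the items in $G$. Our benchmark is
$$\gamma^*=\sup_\pi\min_Gf_G(\pi).$$
The uniformly random ranking gives every group the rate $P/n$, so $P/n\le\gamma^*\le p_1$.

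Let $C_\tau(G)$ be the total feedback of $G$ up to time $\tau$. An algorithm is *fair* if the differences between the numbers $C_\tau(G)/(\tau W_G)$ tend to zero almost surely. By the martingale strong law, these numbers differ by $o(1)$ from the impact rates of the average policy played. A fair algorithm therefore earns at most $\gamma^*W$ clicks per user in the limit. Theorem 8 approaches this bound.

### 4.2 The Controller

The controller uses merit values $\hat W_\tau(G)$, and we allow two choices. With *known merits*, $\hat W_\tau(G)=W_G$. With *estimated merits*, which require $p_n>0$, it uses the inverse propensity estimator of [12]:
$$\hat W_\tau(G)=\max\Big\{w_0,\ \frac1\tau\sum_{t\le\tau}\sum_{d\in G}\frac{c_t(d)}{p_{\operatorname{rank}_t(d)}}\Big\},\qquad 0<w_0<\min_GW_G .$$
Put $Z_\tau(G)=C_\tau(G)/\hat W_\tau(G)$ and $Z_0=0$. The overall impact disparity is
$$\overline D_\tau=\frac{2}{m(m-1)\,\tau}\sum_{\{G,H\}}|Z_\tau(G)-Z_\tau(H)| .$$
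Given a relevance model $\hat R_d\in[0,1]$ and a gain $\lambda>0$, FairCo(Imp) ranks at time $\tau+1$ by decreasing
$$\hat R_d+\lambda\Big(\max_HZ_\tau(H)-Z_\tau(G(d))\Big).$$
Equivalently, it adds the *boost* $-\lambda Z_\tau(G)$ to the scores of group $G$.

We use two regularity conditions.

- An instance is **nondegenerate** if $p_1>\dots>p_n$ or $\mathbb E\min_dR_d>0$.
- It is **tie-free** if $R_d-R_{d'}$ has no atoms whenever $G(d)\ne G(d')$.

Arbitrarily small continuous noise makes any instance satisfy both.

## 5 Convergence of the Impact Controller

We first establish the impact version of the convergence theorem in [12]. Since clicks are random, the rate is stated in expectation.

**Theorem 1.** *Consider a nondegenerate instance, any $\lambda>0$, and any relevance models with values in $[0,1]$, possibly updated from past data. With known or estimated merits, FairCo(Imp) is fair and $\mathbb E\overline D_\tau=O(1/\tau)$. With estimated merits, the expected disparity against the true merits is $O(1/\sqrt\tau)$. The constants depend on the instance, $\lambda$ and $w_0$.*

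To study utility, we take $\hat R=R$ until Section 7. For a boost vector $\mu\in\mathbb R^m$, let $f_G(\mu)$ be the impact rate of the policy that sorts by $R_d+\mu_{G(d)}$.

**Theorem 2.** *On a tie-free instance, there is a unique number $\gamma$ such that some boost vector $\mu^\circ$ has $f_G(\mu^\circ)=\gamma$ for all $G$. Every $\mu$ satisfies*
$$\min_Gf_G(\mu)\le\gamma\le\max_Gf_G(\mu).\tag{1}$$
*For every $\varepsilon>0$ and all sufficiently small $\lambda$, FairCo(Imp) with known or estimated merits almost surely has all limit points of $C_\tau(G)/(\tau W_G)$ within $\varepsilon$ of $\gamma$, for every $G$.*

Both proofs are in Appendix A. We call $\gamma/\gamma^*$ the **efficiency** of FairCo(Imp) on the instance.

## 6 Worst-Case Evaluation

We begin with *independent* instances, in which the variables $R_d$ are mutually independent. We then remove this assumption. The proofs are in Appendices B and C.

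### 6.1 How much can be lost when only $k$ ranks are examined?

Define
$$\phi(p)=\inf_X\ \max\Big\{\frac{\mathbb E\,p_{X+1}}{p_1},\ \frac{\mathbb E\,P_X}{P}\Big\},$$
where $X$ ranges over finite sums of independent Bernoulli variables. One can think of $X$ as the number of scores above a threshold. The first ratio measures the best position left for the next item. The second is the share of all exposure taken by the items above the threshold.

**Theorem 3.** *On every independent tie-free instance, the efficiency of FairCo(Imp) is at least $\phi(p)$. For a fixed curve with $p_k>0=p_{k+1}$, the infimum of the efficiency over such instances, with any number of items, is exactly $\phi(p)$. Two groups suffice to approach it.*

**Corollary 4.** *For curves cut off after rank $k$, the worst-case efficiency on independent tie-free instances is as follows.*

| $p_j$ for $j\le k$ | Worst-case efficiency |
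|---|---|
| $1$ | $\phi_k$ |
| $j^{-\alpha}$, for fixed $0<\alpha<1$ | $\Theta(k^{-\alpha(1-\alpha)})$ |
| $1/\log_2(j+1)$ | $(1+o(1))/\log_2k$ |

*Here $\phi_k$ is the common value of $\Pr[Y<k]$ and $\mathbb E\min(Y,k)/k$ for the Poisson variable $Y$ that makes them equal.*

The numbers $\phi_1=1/2$, $\phi_2\approx0.585$, $\phi_3\approx0.630,\dots$ are the static-pricing constants of [3], and they tend to one. Adding many equal slots thus removes the loss, while adding many DCG-discounted slots makes the worst case arbitrarily bad.

### 6.2 Does it help if every rank can be examined?

The experiments in [12] use the DCG curve without a cut-off. Every item then receives some exposure, which limits the damage that a boost can do.

**Theorem 5.** *If $p_n>0$, the efficiency of FairCo(Imp) on every independent tie-free instance is at least*
$$\frac1{1+\sqrt{p_1/p_n}} .$$
*For the DCG curve on $n$ items, the infimum over these instances is $(1+o(1))/\sqrt{\log_2n}$.*

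The matching construction is a hierarchy of groups. In each group, a few items with a negligible share of its merit block the ranks that the next group needs.

### 6.3 Can a better rule for the boosts help?

An *additive controller* chooses a boost vector $\mu_t$ before seeing user $t$ and sorts by $R_d+\mu_{t,G(d)}$. It may use the history, randomness and full knowledge of the instance. This class includes FairCo with any gain schedule, as well as integral and predictive updates of the boosts.

**Theorem 6.** *For every curve on $n$ items and every $\varepsilon>0$, there is a nondegenerate tie-free instance with singleton groups such that $\gamma^*\ge(1-\varepsilon)p_1$, while every additive controller almost surely has*
$$\limsup_{\tau\to\infty}\ \min_G\frac{C_\tau(G)}{\tau W_G}\le\frac Pn+\varepsilon .$$

The uniformly random ranking is itself additive: use a random permutation of $2,4,\dots,2n$ as boosts. Hence, for singleton groups, the best fraction of $\gamma^*$ that a fair additive controller can guarantee is exactly $P/(np_1)$.

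Since always $\gamma\ge p_n$, Theorem 6 also shows that FairCo's worst-case efficiency over all tie-free instances with the DCG curve is $(1+o(1))/\log_2n$.

### 6.4 Is the loss caused by unequal merits?

The instance in Theorem 6 has widely separated merits. Balanced merits limit FairCo's loss, but only to a factor of the order of the number of groups.

**Theorem 7.** *On every tie-free instance, the efficiency of FairCo(Imp) is at least $\min_GW_G/W$. For one slot and $m\ge3$ singleton groups of equal merit, its infimum over tie-free instances lies between $1/m$ and $1/(m-1)$.*

## 7 Controlling Impact with Logarithmic Scores

The gap can be closed without changing the error term or the sorting step. For $\varepsilon\in(0,1]$, put $\ell=\ln(1+1/\varepsilon)$ and give FairCo(Imp) the model
$$\hat R_d=\frac{\ln(1+R_d/\varepsilon)}{\ell}\in[0,1].\tag{2}$$

**Theorem 8.** *On every nondegenerate instance, with known or estimated merits, FairCo(Imp) with the scores (2) satisfies Theorem 1. Almost surely, every group has*
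$$\liminf_{\tau\to\infty}\frac{C_\tau(G)}{\tau W_G}\ \ge\ \gamma^*-\varepsilon\max_H\frac{|H|}{W_H}-\frac{\lambda\ell K^2}2,$$
*where $K$ depends only on the instance and $w_0$.*

The proof is in Appendix D. Choosing first $\varepsilon$ and then $\lambda$ small makes the loss arbitrarily small.

## 8 Conclusions

FairCo's fairness guarantee carries over from exposure to impact, but its additive correction can discard most of the clicks available to a fair policy. We determined the worst-case loss for independent relevances under cut-off curves and the DCG curve. For arbitrary relevances, no rule for updating additive boosts avoids the loss, whereas logarithmic scores do. These utility statements are long-run results with exact relevances. Finite-time bounds with a learned relevance model remain open.

## References

1. A. Biega, K. Gummadi, G. Weikum. Equity of attention: Amortizing individual fairness in rankings. SIGIR 2018.
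2. K. Brantley, Z. Fang, S. Dean, T. Joachims. Ranking with long-term constraints. WSDM 2024.
3. S. Chawla, N. Devanur, T. Lykouris. Static pricing for multi-unit prophet inequalities. WINE 2021; arXiv:2007.07990.
4. N. Devanur, K. Jain, B. Sivan, C. Wilkens. Near optimal online algorithms and fast approximation algorithms for resource allocation problems. EC 2011.
5. P. Dütting, M. Feldman, M. Molina. Fair prophets. arXiv:2609.21826, 2026.
6. S. Gaubert, J. Gunawardena. The Perron–Frobenius theorem for homogeneous, monotone functions. Trans. AMS, 2004.
7. B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. Adv. Appl. Probab., 1982.
8. D. Halpern, A. Manohara, A. Psomas. Prophet inequalities beyond utilitarian social welfare. arXiv:2609.25424, 2026.
9. K. Järvelin, J. Kekäläinen. Cumulated gain-based evaluation of IR techniques. ACM TOIS, 2002.
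10. J. Jiang, W. Ma, J. Zhang. Tightness without counterexamples: A new approach and new results for prophet inequalities. EC 2023.
11. Y. Kawase, H. Sumita. Online max-min fair allocation. SAGT 2022.
12. M. Morik, A. Singh, J. Hong, T. Joachims. Controlling fairness and bias in dynamic learning-to-rank. SIGIR 2020.
13. Y. Saito, T. Joachims. Fair ranking as fair division: Impact-based individual fairness in ranking. KDD 2022.
14. E. Samuel-Cahn. Comparison of threshold stop rules and maximum for independent nonnegative random variables. Ann. Probab., 1984.
15. A. Singh, T. Joachims. Fairness of exposure in rankings. KDD 2018.
16. S. Singh, I. Kash, M. Ohannessian. Scoring is not enough: Addressing gaps in utility-fairness trade-offs for ranking. arXiv:2606.26369, 2026.

## A Convergence of FairCo(Imp)

Let $\mathcal F_t$ be the history after $t$ users. Let $f_t(G)$ be the impact rate of the policy used for user $t+1$. We first set up three lemmas.

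**Lemma A.1.** *There is a constant $K$, depending only on the instance and $w_0$, with $|Z_{t+1}(G)-Z_t(G)|\le K$. Moreover,*
$$\mathbb E[Z_{t+1}(G)-Z_t(G)\mid\mathcal F_t]=f_t(G)+\xi_t(G),$$
*where $\Pr[\|\xi_t\|_\infty>\varepsilon]$ decays exponentially in $t$ for each $\varepsilon>0$.*

*Proof.* With known merits, $\xi_t=0$ and $K=n/\min_GW_G$ works.

For estimated merits, fix $G$ and put $Y_t=\sum_{d\in G}c_t(d)/p_{\operatorname{rank}_t(d)}\in[0,n/p_n]$. Let $\bar Y_t$ be its running average. Since $C_t\le nt$ and $|\hat W_{t+1}-\hat W_t|\le n/(p_n(t+1))$, we may take $K=n/w_0+n^2/(p_nw_0^2)$.

We have $\mathbb E[Y_{t+1}\mid\mathcal F_t]=W_G$. By Azuma's inequality, $|\bar Y_t-W_G|\le\delta$ except with exponentially small probability. On this event, for small $\delta$ and $t\ge1/\delta$, the floor $w_0$ is inactive at times $t$ and $t+1$. Then
$$\begin{aligned}Z_{t+1}-Z_t&=\frac{C_{t+1}-C_t}{\bar Y_{t+1}}-\frac{C_t}{t+1}\cdot\frac{Y_{t+1}-\bar Y_t}{\bar Y_t\bar Y_{t+1}}\\&=\frac{C_{t+1}-C_t}{W_G}-\frac{C_t}{t+1}\cdot\frac{Y_{t+1}-W_G}{W_G^2}+O(\delta).\end{aligned}$$
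The two main terms have conditional means $f_t(G)$ and $0$. ∎

Given boosts $\mu$, sort the groups by boost and cut the list wherever consecutive boosts differ by more than $1$. Call the pieces *blocks*. Boosts within one block differ by at most $m-1$.

**Lemma A.2.** *Rank by $\hat R_d+\mu_{G(d)}$, with $\hat R_d\in[0,1]$. If $G$ lies in a higher block than $H$, then $f_G\ge f_H$. On a nondegenerate instance there is a $\kappa>0$, independent of $\mu$ and $\hat R$, with the following property. Whenever there are at least two blocks, some $G$ in the top block and some $H$ in the bottom block have $f_G-f_H\ge\kappa$.*

*Proof.* Each block occupies a fixed interval of ranks, and $f_G$ is a weighted average of $p_j$ over that interval. This gives the first claim. It also gives the second when $p$ is strictly decreasing.

Otherwise put $r_0=\mathbb E[\min_dR_d]/W\in(0,1]$. Let the top block occupy ranks $1,\dots,a$ and the bottom block ranks $b,\dots,n$. Counting only rank one,
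$$\sum_{G\text{ in the top block}}W_G(f_G-p_a)\ge(p_1-p_a)\,\mathbb E\min_dR_d .$$
So some such $G$ has $f_G\ge p_a+r_0(p_1-p_a)$. Symmetrically, some $H$ in the bottom block has $f_H\le p_b-r_0(p_b-p_n)$. The difference is at least $r_0(p_1-p_n)$. ∎

**Lemma A.3.** *Fix $\beta>0$ and numbers $\alpha_G>0$. Let $w_t$ be the probability vector proportional to $\alpha_Ge^{-\beta Z_t(G)}$. If $\sum_Gw_t(G)f_t(G)\ge v$ for all $t$, then almost surely*
$$\liminf_\tau\ \min_GZ_\tau(G)/\tau\ge v-\beta K^2/2 .$$
*If the weights are instead proportional to $\alpha_Ge^{\beta Z_t(G)}$ and the sums are at most $v$, then $\limsup_\tau\max_GZ_\tau(G)/\tau\le v+\beta K^2/2$.*

*Proof.* Let $\Psi(Z)=-\beta^{-1}\ln\sum_G\alpha_Ge^{-\beta Z(G)}$. It differs from $\min_GZ(G)$ by a bounded amount. Its gradient at $Z_t$ is $w_t$, and its second derivative along any vector $h$ is at least $-\beta\|h\|_\infty^2$. Thus
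$$\mathbb E[\Psi(Z_{t+1})-\Psi(Z_t)\mid\mathcal F_t]\ge v-\|\xi_t\|_\infty-\beta K^2/2 .$$
The increments are bounded, and $\xi_t\to0$ almost surely by Borel–Cantelli. The martingale strong law gives the first claim. The second follows by changing signs. ∎

Since $\hat W_\tau(G)\to W_G$ almost surely, $Z_\tau(G)/\tau$ and $C_\tau(G)/(\tau W_G)$ differ by $o(1)$.

**Proof of Theorem 1.** Let $V_t^2=\sum_{\{G,H\}}(Z_t(G)-Z_t(H))^2$, with $V_t\ge0$. Then $|V_{t+1}-V_t|\le K':=2mK$, and the range of $Z_t$ is at least $V_t/m$.

If $V_t>m^2/\lambda$, the boosts $-\lambda Z_t$ form at least two blocks. Consider the products $(Z_t(G)-Z_t(H))(f_t(G)-f_t(H))$. Within a block they are at most $m/\lambda$. Across blocks they are nonpositive by Lemma A.2, and one of them is at most $-\kappa(V_t/m-2m/\lambda)$. Hence
$$\mathbb E[V_{t+1}^2-V_t^2\mid\mathcal F_t]\le-2\kappa V_t/m+4m\|\xi_t\|_\infty V_t+O(1).$$

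Let $\mathcal A_t$ be the event $\|\xi_t\|_\infty\le\kappa/(4m^2)$. We have $V_{t+1}-V_t\le(V_{t+1}^2-V_t^2)/(2V_t)$. So on $\mathcal A_t$, the drift of $V_t$ is at most $-\kappa/(4m)$ once $V_t$ exceeds a constant. The increments are bounded, and $e^y\le1+y+y^2$ for $|y|\le1$. This gives constants $\theta>0$, $a\in(0,1)$ and $b$ with
$$\mathbb E[e^{\theta V_{t+1}}\mid\mathcal F_t]\le ae^{\theta V_t}+b\quad\text{on }\mathcal A_t .$$

Put $t_0=\lceil\delta\tau\rceil$ and $\mathcal A=\bigcap_{t_0\le t<\tau}\mathcal A_t$. Iterating,
$$\mathbb E[e^{\theta V_\tau}\mathbf 1_{\mathcal A}]\le a^{\tau-t_0}e^{\theta K't_0}+\frac b{1-a},$$
which is bounded for a small fixed $\delta$. The complement of $\mathcal A$ has exponentially small probability, and $V_\tau\le K'\tau$. Therefore $\mathbb EV_\tau=O(1)$, and $\Pr[V_\tau>\sqrt\tau]$ is summable. Since $\overline D_\tau\le V_\tau/\tau$, this proves the rate and fairness.

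Replacing estimated merits by true merits changes the disparity by $O(\max_G|\hat W_\tau(G)-W_G|)$. This has expectation $O(1/\sqrt\tau)$. ∎

**Proof of Theorem 2.** Since the instance is tie-free, $f(\mu)$ is continuous by dominated convergence. Raising a group's boost relative to all others can only move its items up, so
$$\mu_G-\mu'_G=\max_H(\mu_H-\mu'_H)\quad\Longrightarrow\quad f_G(\mu)\ge f_G(\mu').\tag{3}$$

Let $\bar f(\mu)$ be the mean of the $f_G(\mu)$. By Brouwer's theorem, the map $\mu\mapsto\mu-f(\mu)+\bar f(\mu)\mathbf 1$, clipped to $[0,m]^m$, has a fixed point $\mu^\circ$ in that box. Suppose $f_G>\bar f>f_H$ there. Then $\mu^\circ_G=0$ and $\mu^\circ_H=m$, so $H$ lies in a higher block than $G$. This contradicts Lemma A.2. Thus all $f_G(\mu^\circ)$ equal one number $\gamma$. Applying (3) at the largest and smallest coordinates of $\mu-\mu^\circ$ gives (1), which implies uniqueness.

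For the dynamics, choose $\eta>0$ such that changing one coordinate of $\mu^\circ$ by $\pm\eta$ changes $f$ by at most $\varepsilon$. Choose $B>0$ with $me^{-B\eta}\le\varepsilon$. Put $y_G=\lambda Z_t(G)+\mu_G^\circ$.

If $y_G\le\min_Hy_H+\eta$, apply (3) to $-\lambda Z_t$ and the vector obtained from $\mu^\circ$ by lowering coordinate $G$ by $\eta$. This gives $f_t(G)\ge\gamma-\varepsilon$. The weights $w_t(G)\propto e^{-By_G}$ put mass at most $\varepsilon$ on all remaining groups. Hence $\sum_Gw_t(G)f_t(G)\ge\gamma-2\varepsilon$.

Lemma A.3 with $\beta=B\lambda$ now bounds every limit point below by $\gamma-2\varepsilon-B\lambda K^2/2$. The upper bound is symmetric. Take $\lambda$ small and rescale $\varepsilon$. ∎

## B Independent Relevances

**Lemma B.1.** *For independent relevances, any nonzero nonincreasing curve $p\ge0$ and any boosts $\mu$, we have $\max_Gf_G(\mu)\ge\phi(p)\,\gamma^*$.*

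*Proof.* Fix a policy $\pi$ with $v=\min_Gf_G(\pi)>0$, and fix $\rho>\max_Gf_G(\mu)/v$. It suffices to show $\phi(p)\le\rho$. Define
$$a_G(y)=\mathbb E\sum_{d\in G}\mathbf 1\{R_d>y\}\,p_{\operatorname{rank}(d)}$$
for the ranking with boosts $\mu$, and define $a_G^\pi(y)$ in the same way for $\pi$. Their integrals over $[0,1]$ are $W_Gf_G(\mu)$ and $W_Gf_G(\pi)$. So each group has a level $y_G$ with
$$a_G(y_G)<\rho\,a_G^\pi(y_G).\tag{4}$$
Let $H$ maximize $y_G+\mu_G$, and call the maximum $\theta$. Let $X$ count the items whose score exceeds $\theta$. It is a sum of independent Bernoulli variables.

The counted items fill the first $X$ ranks, and each has $R_d>y_{G(d)}$. Summing (4) gives
$$\mathbb EP_X\le\sum_Ga_G(y_G)<\rho\sum_Ga^\pi_G(y_G)\le\rho P .$$

An item $d\in H$ with $R_d>y_H$ is counted. Its rank is therefore at most $X_{-d}+1$, where $X_{-d}$ counts the other scores above $\theta$. The variable $X_{-d}$ is independent of $R_d$ and is at most $X$. With $Q=\sum_{d\in H}\Pr[R_d>y_H]$, we obtain
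$$Q\,\mathbb Ep_{X+1}\le a_H(y_H)<\rho\,a_H^\pi(y_H)\le\rho\,p_1Q .$$
The strict inequality forces $Q>0$, so $\mathbb Ep_{X+1}<\rho p_1$. Together, the two bounds give $\phi(p)\le\rho$. ∎

Our constructions take finitely many values. To *smooth* one, replace $R_d$ by $(1-\eta)R_d+\eta U_d$, where the $U_d$ are additional independent features, uniform on $[0,1]$. The result is tie-free and nondegenerate, and independence is preserved.

**Lemma B.2.** *Suppose that the relevances take finitely many values and that the boosts $\mu$ create no ties between different groups. Let $\pi$ be a policy with positive impact rates. As $\eta\to0$, the smoothed instance has efficiency at most $\max_Gf_G(\mu)/\min_Gf_G(\pi)+o(1)$.*

*Proof.* For small $\eta$, smoothing only reorders items that have the same group and the same original relevance. So $f(\mu)$ changes by $o(1)$. The same holds for $f(\pi)$, where $\pi$ ignores the new features. Apply (1). ∎

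Below, a *rare item* has a positive relevance with small probability and relevance zero otherwise. We call it *active* in the first case. All random choices are independent.

**Proof of Theorem 3.** The lower bound is Lemma B.1 at $\mu^\circ$.

For the upper bound, take any $X=X_1+\dots+X_N$ with independent Bernoulli terms. By adding terms that are identically zero, assume $N>k$. Put $s=P/(Np_1)<1$. For small $\delta,q>0$ and an integer $M\ge k$, form two groups.

- Group $A$ has $N$ items, with relevances $1-3\delta+3\delta X_i$.
- Group $B$ has $M$ items of constant relevance $h$, and one rare item that has relevance $b$ with probability $q$. Choose $b,h\in(0,\delta]$ so that the rare item carries the share $s$ of $W_B$.

Boost $B$ by $1-2\delta$. All its scores then lie strictly between the two possible scores in $A$. The $X$ high items of $A$ come first, followed by all of $B$. The low items of $A$ are never examined. Since $X$ is independent of the rare item,
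$$f_A(\mu)\le\frac{\mathbb EP_X}{(1-3\delta)N},\qquad f_B(\mu)\le s\,\mathbb Ep_{X+1}+\frac PM .$$

Let $\pi$ put the rare item first when it is active, then all of $A$, and then the rest. This gives
$$f_A(\pi)\ge(1-q)(1-3\delta)\frac PN,\qquad f_B(\pi)\ge sp_1=\frac PN .$$
Let $\delta,q\to0$ and $M\to\infty$. By Lemma B.2, the infimum of the efficiency is at most $\max\{\mathbb EP_X/P,\ \mathbb Ep_{X+1}/p_1\}$. Now take the infimum over $X$. ∎

**Proof of Corollary 4.** For equal slots, the two ratios in $\phi$ are $\Pr[X<k]$ and $\mathbb E\min(X,k)/k$. The first decreases and the second increases in each Bernoulli parameter. After padding with zero terms, we can move the parameters until the ratios are equal, without increasing their maximum. Chawla et al. [3, Lemmas 2 and 5] prove that, among Bernoulli sums with equal ratios, the infimum of the common value is attained in the Poisson limit. This value is $\phi_k$.

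For the other rows, put
$$\psi=\min_{x\in\{0,\dots,k\}}\big(p_{x+1}/p_1+P_x/P\big).$$
Constant $X$ gives $\phi\le\psi$, and averaging the two ratios gives $\phi\ge\psi/2$. For the power law, the expression being minimized has order $(x+1)^{-\alpha}+(x/k)^{1-\alpha}$. Its minimum has order $k^{-\alpha(1-\alpha)}$, reached at $x\asymp k^{1-\alpha}$.

For the DCG discount, $x=\lfloor k/\log_2^3k\rfloor$ and $P_x/P\le x/(kp_k)$ give $\psi\le(1+o(1))/\log_2k$. Conversely, for any curve cut off at $k$, the two ratios are at least $\Pr[X<k]\,p_k/p_1$ and $\Pr[X\ge k]$. Hence
$$\phi(p)\ge\frac{p_k}{p_1+p_k},\tag{5}$$
which is the matching lower bound. ∎

**Proof of Theorem 5.** *Lower bound.* Scale the curve so that $p_1=1$, and write $p_n=z^2$ with $z>0$. Define $p'_j=p_j-z^2$ if this is at least $z$, and $p'_j=0$ otherwise. For $j\le n$,
$$z^2+p'_j\le p_j\le z^2+z+p'_j .$$
Impact rates are weighted averages of the curve, so the benchmark for $p'$ is at least $\gamma^*-z^2-z$. If $p'\ne0$, then (5) gives $\phi(p')\ge z/(1+z)$. Apply Lemma B.1 to $p'$, at the boosts $\mu^\circ$ of the original curve:
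$$\gamma\ge z^2+\frac z{1+z}(\gamma^*-z^2-z)=\frac z{1+z}\,\gamma^* .$$
If $p'=0$, the same bound follows from $\gamma\ge z^2$ and $\gamma^*\le z^2+z$.

*Construction for DCG.* Fix $g\in(1,2)$ and define
$$u_1=2,\qquad u_{i+1}=\max\{0,\ 2-g/u_i\}.$$
As long as $u_{i+1}>0$, we have $u_i-u_{i+1}\ge2\sqrt g-2>0$. So the sequence first reaches zero at an index $m$ that depends only on $g$. For all $i<m$,
$$(2-u_{i+1})\,u_i\le g.\tag{6}$$

Let $n\to\infty$, and put $L=\log_2n$ and $\omega=L^{-1/2}$. Form groups $G_1,\dots,G_m$ as follows.

- For $i<m$, group $G_i$ has $N_i=\lceil2^{1/(u_i\omega)}\rceil$ *regular* items of relevance $h_i$. It also has $N_i'=\lceil N_i/L^2\rceil$ *premium* items of relevance $3h_i$.
- For $i\ge2$, group $G_i$ has one rare item, of relevance $b_i$ with probability $1/L$. Choose the ratio $b_i/h_i$ so that this item carries the share $s_i=(2-u_i)\omega$ of the group's merit. Put $s_1=0$.
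- The remaining $N_m=n-n^{o(1)}$ items are regular items of $G_m$, of relevance $h_m$.

For large $n$ and $i\ge2$, we have $b_i/h_i\ge s_iN_i>3$. Set $h_1=1/3$, and choose each $h_{i+1}$ so small that $b_{i+1}<h_i$.

*Rates under additive boosts.* Give $G_i$ the boost $-2h_i$. Its regular items score $-h_i$, its premium items score $h_i$, and its rare item scores outside $[-h_i,h_i]$. All scores of later groups lie in $(-h_i,h_i)$, so there are no ties between groups. We bound the contribution of each kind of item to $f_{G_i}(\mu)$.

- Premium items carry a share $O(L^{-2})=o(\omega^2)$ of the merit.
- For $i<m$, regular items are ranked below the $N_m$ regular items of $G_m$. The latter have average exposure at most $P_{N_m}/N_m$. Both $p_{N_m}$ and $P_{N_m}/N_m$ are $(1+o(1))\omega^2$.
- For $i\ge2$, the rare item is ranked below the $N'_{i-1}$ premium items of $G_{i-1}$. Since $\log_2N'_{i-1}=1/(u_{i-1}\omega)-O(\log L)$, its exposure is at most $(1+o(1))u_{i-1}\omega$. By (6), it contributes at most $(g+o(1))\omega^2$.

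Thus $\max_if_{G_i}(\mu)\le(1+g+o(1))\omega^2$.

*Rates under a better policy.* Let $\pi$ rank the active rare items first, then the regular items of $G_1,\dots,G_{m-1}$ in this order, and then the rest.

An active rare item is first with probability at least $1-m/L$, so it contributes $(1-o(1))s_i$. For $i<m$, the regular items of $G_i$ carry a share $1-o(1)$ of its merit. The sizes $N_i$ increase with $i$, so these items have rank at most $m(N_i+1)$. They therefore contribute at least $(1-o(1))u_i\omega$.

Since $s_i+u_i\omega=2\omega$ for every $i$, all groups have rate at least $(2-o(1))\omega$. By Lemma B.2, the worst-case efficiency is at most $\big(\tfrac{1+g}2+o(1)\big)\omega$. Finally, $g$ can be taken arbitrarily close to $1$. ∎

## C Arbitrary Relevances

**Proof of Theorem 6.** Put $\delta=1/(2n)$. A user has type $i\in\{1,\dots,n\}$ with probability proportional to $q^i$. For type $i$, set
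$$R_j=1\ \ (j<i),\qquad R_i=\delta,\qquad R_j=0\ \ (j>i).$$
The share of item $i$'s merit that comes from types other than $i$ is at most $q/((1-q)\delta)$. Choose $q$ so that this is below $\varepsilon$. Ranking item $i$ first for type $i$ then gives $\gamma^*\ge(1-\varepsilon)p_1$.

Take any boosts $\mu$ and put $\nu_i=\mu_i-2\delta i$. Suppose $j\ne i$ and $\nu_j\ge\nu_i$, and consider a user of type $i$.

- If $j>i$, item $j$ scores $\mu_j\ge\mu_i+2\delta$.
- If $j<i$, item $j$ scores $1+\mu_j\ge1+\mu_i-2\delta(n-1)=\mu_i+2\delta$.

In both cases $j$ beats $i$ by at least $\delta$. So the item with the $a$-th largest value of $\nu$ has rank at least $a$ for its own type. Its impact rate is then at most $p_a+\varepsilon$. Hence
$$\frac1n\sum_if_i(\mu)\le\frac Pn+\varepsilon\qquad\text{for every }\mu .$$

Smoothing with a sufficiently small $\eta<\delta/2$ preserves the bound on the shares. It also preserves all these comparisons, simultaneously for every $\mu$. The displayed inequality thus holds at every step of any additive controller, and the martingale strong law finishes the proof. ∎

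**Proof of Theorem 7.** Let $G$ have the largest boost in $\mu^\circ$. For $j\le|G|$, the item at rank $j$ has a score at least the $j$-th best score in $G$, and its boost is no larger. Its relevance is therefore at least the $j$-th best relevance in $G$. So the total click rate $\gamma W$ is at least the click rate that any policy can give to $G$. This yields $\gamma W\ge\gamma^*W_G$.

For the example, take $p=(1,0,\dots,0)$ and items $A_1,\dots,A_{m-1},B$. Fix $0<\delta<1/4$. Each user draws a uniform index $j$. With probability $q$ the user is *avid*, with $R_{A_j}=1$ and $R_B=1-2\delta$. Otherwise the user is *casual*, with $R_{A_j}=\delta$. All other relevances are zero. Since $m\ge3$, some $q\in(0,1)$ solves
$$\frac{q+(1-q)\delta}{m-1}=q(1-2\delta).$$
This makes all merits equal, and smoothing keeps them equal.

In the smoothed instance, boost only $B$, by $2\delta(1-\eta)+\eta z$. Choose $z\in[-1,1]$ so that $\Pr[U_B+z>U_{A_1}]=1/m$. For small $\eta$, item $B$ is shown to every casual user and to a fraction $1/m$ of the avid users. As $\eta\to0$,
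$$f_B\to\frac1m,\qquad f_{A_j}\to\frac1{m(1-2\delta)} .$$

Now consider the policy that shows $B$ to an avid user with probability $1-1/m$, and otherwise shows the user's own $A_j$. Its rates tend to $1-1/m$ for $B$ and to $1-1/(m(1-2\delta))$ for each $A_j$. Apply (1) and let $\delta\to0$ to obtain the bound $1/(m-1)$. ∎

## D Logarithmic Scores

**Proof of Theorem 8.** The scores (2) lie in $[0,1]$, so Theorem 1 applies.

Put $\beta=\lambda\ell$ and $b_G=e^{-\beta Z_t(G)}$. The controller sorts by $(R_d+\varepsilon)b_{G(d)}$. By the rearrangement inequality, its ranking maximizes
$$\sum_dp_{\operatorname{rank}(d)}\,(R_d+\varepsilon)\,b_{G(d)}$$
for every user. Compare this ranking with any policy $\pi$, take expectations, and use $0\le p_j\le1$:
$$\sum_Gb_GW_Gf_t(G)\ \ge\ \sum_Gb_GW_Gf_G(\pi)-\varepsilon\sum_Gb_G|G| .$$
Divide by $\sum_Gb_GW_G$ and take the supremum over $\pi$. The weights $w_t(G)\propto W_Ge^{-\beta Z_t(G)}$ then satisfy
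$$\sum_Gw_t(G)f_t(G)\ge\gamma^*-\varepsilon\max_H\frac{|H|}{W_H} .$$
Lemma A.3 with $\alpha_G=W_G$ gives the stated bound. ∎
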